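# A sharp lower bound on synchrony in finite excitatory neuron ensembles with linear gain and independent additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hasegawa's augmented moment method (AMM) for the rate-code model, the equation for synchrony does not contain the relaxation function $F$ of a neuron. We show that this approximate equation is a sharp bound on the exact model. We assume excitatory all-to-all coupling, linear gain and independent additive noise. Then, for every population size and every $F$ satisfying mild integrability conditions, the stationary synchrony is at least the AMM value at the same fluctuation. Equality holds only for affine $F$, and we construct neurons realizing every larger value below one.

The result extends to rings and periodic lattices. There it strengthens the Fröhlich–Simon–Spencer infrared bound by the largest possible mass term, the inverse susceptibility. For nonlinear gain, bounded multiplicative noise and weak input synchrony, we obtain two-sided bounds at leading order in $1/N$, under regularity and stability assumptions.

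## 1. Introduction

A basic question about a neuron ensemble is how freely its mean firing rate, fluctuation and synchrony can vary. Hasegawa [1] studied these quantities in a rate-code model of $N$ neurons [2] and suggested that they may carry independent information. His tool, the AMM, expands the dynamics to second order about the mean rate. He observed that the resulting equation for synchrony involves the relaxation function $F$ only through the fluctuation. His calculations used a linear $F$, and other forms were left for future study.

Correlations in nonlinear networks have been studied by linear response [3–5], perturbation theory [6], moment closures [7,8] and cavity methods [9]. These approaches are approximate or asymptotic. They do not say how far a strongly nonlinear finite ensemble can depart from linear theory, or in which direction. The closest exact results come from statistical mechanics: the infrared bound [10–12] and its recent improvement for Ising spins [13]. For weak coupling, the infrared bound gives no positive lower bound on synchrony.

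The purpose of this paper is to determine everything that a change of $F$ can do to the three stationary quantities. We do so for excitatory ensembles with linear gain and independent additive noise. The mean is unconstrained, and the AMM curve is exactly the lower boundary of the attainable pairs of fluctuation and synchrony. The main step is to show that reflection positivity passes to the *inverse* covariance matrix, even after the couplings have been subtracted from it.

Section 2 sets out the model, and Sec. 3 states the results. Section 4 compares them with earlier work and describes their limits, and Sec. 5 concludes. The proofs are in Appendices A–C.

## 2. Formulation

### 2.1 Adopted model

We use the model defined by the Fokker–Planck equation in Appendix A of Ref. [1]. Its Itô form is

$$dr_i=[b(r_i)+H(u_i)]\,dt+\sqrt{g(r_i)}\,dW_i+\sqrt{\zeta_I}\,dW_0,\qquad u_i=\sum_{j\ne i}w_{ij}r_j+\mu_I, \tag{1}$$

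with

$$b=F+\tfrac12\alpha^2GG',\qquad g=D+\alpha^2G^2,\qquad D=\gamma_I-\zeta_I+\beta^2>0 .$$

Here $W_0,\dots,W_N$ are independent Brownian motions and $H$ is the gain function. The input has constant mean $\mu_I$, variance $\gamma_I$ and covariance $\zeta_I\ge0$. The multiplicative noise has amplitude $\alpha G(r)$, and the additive noise has amplitude $\beta$. The rates take values in $\mathbb R$. In Ref. [1] the coupling is all-to-all: $w_{ij}=w/Z$ with $Z=N-1$.

Let $C$ be the covariance matrix of the rates and $R=N^{-1}\sum_i r_i$. We put

$$\mu=\langle R\rangle,\qquad \gamma=\frac{\operatorname{tr}C}{N},\qquad \rho=\operatorname{Var}R,\qquad \chi=N\rho=\gamma(1+ZS).$$

The last relation defines the synchrony $S$, which is the average pair correlation. We call $\gamma$ the fluctuation and $\chi$ the susceptibility.

### 2.2 AMM equation for synchrony

The AMM equations for $\gamma$ and $\rho$ in Sec. 2.2 of Ref. [1] give

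$$\frac{dS}{dt}=\frac{\zeta_I-[\zeta_I+g(\mu)]S}{\gamma}+\frac{2hw}{Z}(1+ZS)(1-S), \tag{2}$$

where $h$ is the slope of $H$ at the working point. For $\alpha=\zeta_I=0$, the stationary condition is

$$ZS=\kappa\,(1-S)(1+ZS),\qquad \kappa=\frac{2hw\gamma}{D}. \tag{3}$$

When $hw>0$, Eq. (3) has one root in $(0,1)$, which we denote by $S_*(\gamma)$.

### 2.3 Stationary distribution

Except in Sec. 3.4, we assume

**(L)** $\quad\alpha=0$, $\ \zeta_I=0$, $\ H(u)=H_0+hu$, and $w_{ij}=w_{ji}$.

The AMM itself retains only the value and slope of $H$. Under (L), Eq. (1) is a gradient system with stationary distribution

$$\pi(dr)\propto\exp\Big(\tfrac12\sum_{i,j}J_{ij}r_ir_j\Big)\prod_i\nu(dr_i). \tag{4}$$

Here $J_{ij}=2hw_{ij}/D$, $J_{ii}=0$, and

$$\nu(dr)=e^{V(r)}dr,\qquad V'=\frac2D\,(F+H_0+h\mu_I). \tag{5}$$

We call $F$ *admissible* if it is $C^1$, Eq. (4) is normalizable, and $\langle r_i^2+F(r_i)^2\rangle<\infty$. No monotonicity or symmetry is required, and the noise need not be weak.

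By a *general* $\nu$ we mean any $\sigma$-finite measure on $\mathbb R$, not concentrated at one point, for which Eq. (4) is normalizable with finite second moments. This includes rates confined by reflecting walls, and binary neurons. In every case $C$ is positive definite, so $-1/Z<S<1$.

### 2.4 Mirror networks

A *mirror* is an involution $\theta$ of the neurons that preserves $J$, together with a partition into $\mathcal N_+$, $\mathcal N_-=\theta\mathcal N_+$ and the fixed set $\mathcal N_0$. We require the symmetric matrix

$$K_{ij}=J_{i,\theta j}\qquad(i,j\in\mathcal N_+)$$

to be positive semidefinite. Each mirror has two *folds* $\phi_\pm$. The map $\phi_\pm$ sends $i\in\mathcal N_\mp$ to $\theta i$ and fixes all other neurons.

A *mirror network* is a connected network with $J_{ij}\ge0$ in which some composition of folds is a constant map. Its mirrors then generate a transitive group. Hence $\bar J=\sum_jJ_{ij}$ does not depend on $i$, and $C\mathbf 1=\chi\mathbf 1$. We write $L=\bar J-J$ for the Laplacian, with scalars standing for multiples of the identity.

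**A. All-to-all networks.** Every transposition is a mirror. Successive folds send all neurons to neuron 1.

**B. Nearest-neighbor rings.** The reflection through the midpoint of a bond is a mirror with diagonal $K$. Suppose that a map is constant on an arc of $n<N$ neurons. Composing it with the appropriate fold at the end of the arc makes it constant on $\min(2n,N)$ neurons. Starting from the identity, we reach a constant map.

**C. Cartesian products of A and B.** These include periodic lattices in every dimension. We fold one factor at a time, and the matrices $K$ remain diagonal.

A uniform positive all-to-all coupling may be added to any of these examples. This adds a positive semidefinite matrix to each $K$. All the resulting networks satisfy

**(R)** for some mirror, the range of $K$ contains a coordinate vector.

## 3. Bounds and constructions

### 3.1 All-to-all ensembles

**Theorem 1.** *Assume (L) and all-to-all coupling. Fix $N\ge2$, $hw>0$ and $D>0$. For every admissible $F$, the stationary state satisfies*

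$$S\ge S_*(\gamma), \tag{6}$$

*with equality if and only if $F$ is affine. Conversely, every triple $(\mu,\gamma,S)$ with $\gamma>0$ and $S_*(\gamma)\le S<1$ is produced by a smooth, globally Lipschitz, admissible $F$.*

Thus, at fixed coupling and noise, no choice of $F$ gives a large fluctuation together with a small synchrony. The classical infrared bound gives only $S\ge1-Z/(N\kappa)$. The two bounds compare as follows when $N\to\infty$.

| | Infrared bound | Eq. (6) |
|---|---|---|
| $\kappa<1$ | no positive bound | $\sim\kappa/[(1-\kappa)N]$ |
| $\kappa=1$ | $1/N$ | $\sim N^{-1/2}$ |
| $\kappa>1$ | $\to1-1/\kappa$ | $\to1-1/\kappa$ |

### 3.2 Spatially structured ensembles

For a mirror network, define $m_*>0$ and $S_*(\gamma)$ by

$$\frac1N\operatorname{tr}(L+m_*)^{-1}=\gamma,\qquad 1+ZS_*=\frac1{m_*\gamma}. \tag{7}$$

Then $S_*$ is the synchrony of linear neurons with fluctuation $\gamma$ on the same network. We write $A\succeq B$ when $A-B$ is positive semidefinite.

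**Theorem 2.** *Consider the distribution (4) on a mirror network.*

*(a) For general $\nu$,*

$$C^{-1}\succeq L+\frac1\chi , \tag{8}$$

*and consequently $S\ge S_*(\gamma)$.*

*(b) If (R) holds and $\nu$ comes from an admissible $F$, then $S=S_*(\gamma)$ if and only if $F$ is affine.*

*(c) Every triple $(\mu,\gamma,S)$ with $\gamma>0$ and $S_*(\gamma)\le S<1$ is produced by a smooth, globally Lipschitz, admissible $F$.*

For all-to-all coupling, $L$ equals $N\kappa/(Z\gamma)$ on $\mathbf 1^\perp$. Equation (7) then reads

$$\frac1{1-S_*}-\frac1{1+ZS_*}=\frac{N\kappa}{Z},$$

which is Eq. (3). Theorem 1 is therefore a special case of Theorem 2.

On a $d$-dimensional periodic lattice with bond strength $J$, Eq. (8) bounds the variance $\hat C(q)$ of every spatial Fourier mode:

$$\hat C(q)\le\frac1{\chi^{-1}+2J\sum_{a=1}^d(1-\cos q_a)} . \tag{9}$$

Without the term $\chi^{-1}$, this is the infrared bound of Ref. [10]. That term cannot be increased for any $\nu$, because Eq. (9) is an equality at $q=0$. For Gaussian $\nu$ it is an equality at every $q$.

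### 3.3 Binary neurons

For two-state neurons, the coupling in Eq. (8) can also be increased.

**Theorem 3.** *Let $\nu$ give arbitrary positive weights to $\pm1$, and let the network be one of the examples A, B, C. Let $\tilde L$ be the Laplacian with weights*

$$\tilde J_{ij}=\frac1{2\,(\coth 2J_{ij}-\langle r_ir_j\rangle)} \tag{10}$$

*on the bonds with $J_{ij}>0$. Then $C^{-1}\succeq\tilde L+1/\chi$.*

Griffiths' inequality $\langle r_ir_j\rangle\ge\tanh J_{ij}$ gives $\tilde J_{ij}\ge\frac12\sinh2J_{ij}>J_{ij}$. The constant (10) is due to Qiu [13], who proved the bound without the term $1/\chi$ for the three-dimensional Ising model by a different method.

### 3.4 Nonlinear gain, multiplicative noise and input synchrony

We now drop (L) and consider large all-to-all ensembles, with $D$ fixed and $\zeta_I=c/N$. We make the following assumptions.

1. $F$ and $G$ are smooth. The functions $F'$, $F''$, $G$, $G'$, $G''$, $G'''$ are bounded, and $rF(r)\le c_0-r^2/c_0$ for some $c_0>0$.
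2. The initial rates are independent with a self-consistent density $p$. That is, $p$ has mean $\mu$ and variance $\gamma$, and is stationary for
$$dx=[b(x)+H(u_0)]\,dt+\sqrt{g(x)}\,dW,\qquad u_0=w\mu+\mu_I. \tag{11}$$
3. $H$ is Lipschitz and is $C^2$ near $u_0$, and $k=wH'(u_0)\ge0$.

Put $g_-=\inf g$, $g_+=\sup g$ and $\bar g=\int gp$.

**Theorem 4.** *Under these assumptions, if $2k\gamma<g_-$, then $\Lambda=\lim_{t\to\infty}\lim_{N\to\infty}[1+ZS(t)]$ exists and*

$$\frac1{1-2k\gamma/g_+}\le\Lambda\le\frac{1+c\,\bar g/g_-^2}{1-2k\gamma/g_-}. \tag{12}$$

*If $\alpha=0$ and $c>0$, the upper bound is attained if and only if $F$ is affine.*

For $\alpha=0$ the upper bound is $(1+c/D)/(1-\kappa)$, which is the large-$N$ stationary solution of Eq. (2). So with additive noise and no input synchrony, the AMM relation is exact at this order for all such $F$ and $H$. With input synchrony it becomes an *upper* bound.

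## 4. Discussion

### 4.1 A comparison with previous studies

(1) The infrared bound [10–12] controls $C$ by $L^{-1}$ on $\mathbf 1^\perp$. Together with $\hat C(q)\le\chi$, it gives Eq. (9) up to a factor of two. That factor matters here, because the synchrony of a weakly coupled all-to-all ensemble is a relative effect of order $1/N$.

(2) In continuum field theory, an analogue of Eq. (9) follows from the Källén–Lehmann representation and the canonical sum rule. Lattice spectral representations have been used to obtain monotonicity properties and refined infrared bounds [14,15]. To our knowledge, Eq. (8) for finite networks and arbitrary $\nu$ is new, as are its equality case and the attainable region.

(3) Naive mean-field inference estimates $J_{ij}$ by $-(C^{-1})_{ij}$ [16]. Its errors on neural data have been examined numerically [17]. Equation (A3) below fixes the sign of the error in one situation. Suppose that two neurons in Eq. (4) have $J_{12}\ge0$ and identical couplings to all others. Then $J_{12}\le-(C^{-1})_{12}$, whatever the rest of the network.

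(4) The linear-response expression in Appendix C is of a standard kind [4,18]. For uncoupled neurons with additive noise, the upper bound in Eq. (12) also follows from Gebelein's inequality [19]. Theorem 4 adds bounds that include recurrence and depend on $F$ only through $\gamma$, $k$ and $\bar g$.

Our proofs borrow two devices. One is the Hubbard–Stratonovich auxiliary variable, used for general mean-field spins in Ref. [20]. The other is repeated reflection of an extremizer [11,12], which we express through folds as in Ref. [21]. The additional ingredient is Lemma 1.

### 4.2 Limits of the bound

Excitation is necessary. For two binary neurons, direct calculation gives

$$\frac{S}{\gamma(1-S^2)}=\tilde J_{12}$$

for either sign of $J=J_{12}$, whereas Eq. (3) has $J$ on the right. For symmetric $\nu$, $\tilde J_{12}=\frac12\sinh2J$. As $\nu$ concentrates on one state, $\tilde J_{12}\to\frac14(e^{4J}-1)$. When $J<0$, these two values lie on opposite sides of $J$. Replacing the atoms by narrow Gaussians gives admissible $F$ whose synchrony lies on either side of the AMM value.

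The examples in Theorem 2(c) use rare collective states of high rate, so restrictions on the tails may narrow the range of $S$ from above. We have no finite-$N$ bound for nonlinear gain, multiplicative noise or input synchrony. Theorem 4 covers these only at leading order, and it excludes the unbounded choice $G(r)=r$.

## 5. Conclusion

For excitatory ensembles with linear gain and independent additive noise, the attainable stationary states are exactly those with $S_*(\gamma)\le S<1$. The AMM relation cannot be improved as a lower bound valid for all $F$, and no nontrivial upper bound exists. The same holds on rings and periodic lattices. At a given fluctuation, linear neurons generate the least synchrony through recurrence. In large stable ensembles with additive noise, they transmit the most synchrony from a weakly correlated input.

## Appendix A: Proofs of Theorems 2(a) and 3

Fix a mirror and write

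$$X=(r_i)_{i\in\mathcal N_+},\qquad X'=(r_{\theta i})_{i\in\mathcal N_+},\qquad X_0=(r_i)_{i\in\mathcal N_0}.$$

For a symmetric $\theta$-invariant matrix $M$, let $M_{+-}=(M_{i,\theta j})_{i,j\in\mathcal N_+}$. This block is symmetric.

**Lemma 1.** *Suppose that, on an enlarged probability space, there is a vector*

$$Y=B(X+X')+\xi,\qquad \langle\xi\mid r\rangle=0,\qquad\langle\xi\xi^T\rangle=1,$$

*with a constant matrix $B$, such that $X$ and $X'$ are independent and identically distributed given $(Y,X_0)$. Then $(C^{-1})_{+-}+B^TB\preceq0$.*

*Proof.* Since $\xi$ is uncorrelated with $r$, the inverse covariance matrix of $(r,Y)$ has the quadratic form

$$z^TC^{-1}z+|y-B(x+x')|^2,\qquad z=(x,x',x_0).$$

Let $\Pi$ be its principal block on the coordinates $(x,x')$. The off-diagonal block of $\Pi$ is $(C^{-1})_{+-}+B^TB$.

By the Schur complement formula, $\Pi^{-1}$ is the covariance of the residual of $(X,X')$ after its best affine prediction from $(Y,X_0)$. Let

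$$a=\langle X\mid Y,X_0\rangle=\langle X'\mid Y,X_0\rangle,$$

and let $\hat a$ be the best affine prediction of $a$. Then $\hat a$ is also the best affine prediction of both $X$ and $X'$.

The vectors $X-a$, $X'-a$ and $a-\hat a$ are mutually uncorrelated. For the first two this follows from conditional independence. With $A=\operatorname{Cov}(X-a)$ and $Q=\operatorname{Cov}(a-\hat a)\succeq0$, we obtain

$$\Pi^{-1}=\begin{pmatrix}A+Q&Q\\Q&A+Q\end{pmatrix}. \tag{A1}$$

This matrix is positive definite, so $A$ is too. Inverting on the vectors $(x,x)$ and $(x,-x)$ shows that the off-diagonal block of $\Pi$ is

$$\tfrac12\left[(A+2Q)^{-1}-A^{-1}\right]\preceq0 .\qquad\square$$

**Lemma 2.** *Let $M$ be symmetric with $M\mathbf 1=0$. Suppose that a composition of folds is constant, and that for each mirror used in it, $M$ is invariant and $M_{+-}\preceq0$. Then $M\succeq0$.*

*Proof.* Put $E(z)=z^TMz$. For $z=(x,x',x_0)$, invariance gives

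$$E(z)-\tfrac12\left[E(z\circ\phi_+)+E(z\circ\phi_-)\right]=-(x-x')^TM_{+-}(x-x')\ge0 .$$

Hence, if $z$ minimizes $E$ on $[-1,1]^N$, so do both $z\circ\phi_\pm$. Applying the given sequence of folds produces a constant minimizer. The minimum is therefore zero. $\square$

*Proof of Theorem 2(a).* Take $B=K^{1/2}$, and let $\xi$ be standard Gaussian and independent of $r$. The joint distribution of $(r,Y)$ is proportional to

$$\pi(dr)\exp\left(-\tfrac12|y-B(x+x')|^2\right)dy .$$

The only term of Eq. (4) that couples $x$ to $x'$ is $x^TKx'$, and the Gaussian factor cancels it. Given $Y=y$ and $X_0=x_0$, the vectors $X$ and $X'$ are thus independent. Each has a distribution proportional to

$$e^{y\cdot Bx}\,\Theta(x,x_0)\prod_{i\in\mathcal N_+}\nu(dx_i), \tag{A2}$$

with the same function $\Theta>0$. Lemma 1 gives

$$(C^{-1})_{+-}+K\preceq0 . \tag{A3}$$

This step uses only the one mirror.

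Now let $M=C^{-1}-L-1/\chi$. It is invariant under every mirror, $M\mathbf 1=0$, and $M_{+-}$ is the left side of Eq. (A3). Lemma 2 proves Eq. (8).

Inverting Eq. (8) and taking the trace gives

$$\gamma\le N^{-1}\operatorname{tr}(L+1/\chi)^{-1}.$$

The function $m\mapsto\operatorname{tr}(L+m)^{-1}$ decreases strictly from $\infty$ to $0$. Thus $1/\chi\le m_*$, which is $S\ge S_*$. $\square$

*Proof of Theorem 3.* The mirrors in examples A–C have diagonal $K$. For each $i$ with $K_{ii}>0$, define $\eta_i>0$ by $\cosh2\eta_i=e^{2K_{ii}}$. Given $r$, draw independent signs $\tau_i$ with probabilities

$$\frac{e^{\eta_i\tau_i(x_i+x_i')}}{2\cosh\eta_i(x_i+x_i')}=\tfrac12\,e^{\eta_i\tau_i(x_i+x_i')-K_{ii}(1+x_ix_i')} .$$

The coupling between $x$ and $x'$ again cancels, so $X$ and $X'$ are independent and identically distributed given $(\tau,X_0)$.

Put $t_i=\tanh2\eta_i$, so that $t_i^2=1-e^{-4K_{ii}}$. Then $\langle\tau_i\mid r\rangle=t_i(x_i+x_i')/2$. The residuals $\tau_i-\langle\tau_i\mid r\rangle$ are uncorrelated, with variances

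$$v_i^2=1-\tfrac12t_i^2\,(1+\langle r_ir_{\theta i}\rangle)>0 .$$

Lemma 1 applies to $Y_i=\tau_i/v_i$. The matrix $B^TB$ is diagonal, with nonzero entries $t_i^2/(4v_i^2)$. These equal $\tilde J_{i,\theta i}$, because $2/t_i^2-1=\coth2K_{ii}$. The weights $\tilde J$ are invariant under the mirrors, so Lemma 2 applies to $M=C^{-1}-\tilde L-1/\chi$. $\square$

## Appendix B: Equality case and attainable region

*Proof of Theorem 2(b).* If $F$ is affine, then $\pi$ is Gaussian with $C^{-1}=L+m$ for some $m>0$. Hence $m=m_*$ and $S=S_*$.

Conversely, let $S=S_*$. Then $C\preceq(L+m_*)^{-1}$ and the two traces agree, so $C^{-1}=L+m_*$. Consider the score

$$s_i=\partial_i\log\pi=V'(r_i)+(Jr)_i .$$

It is square integrable by admissibility. Integration by parts gives $\langle s_ir_i\rangle=-1$, and $\langle s_i\varphi\rangle=0$ for every square-integrable $\varphi$ that does not depend on $r_i$.

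The quantity

$$s_i+[C^{-1}(r-\mu\mathbf 1)]_i=V'(r_i)+(\bar J+m_*)r_i-m_*\mu=:f(r_i)$$

depends on $r_i$ alone. Its first expression shows that it is orthogonal to all affine functions of $r$. Therefore, for $j\ne i$,

$$\langle f(r_i)f(r_j)\rangle=\langle s_if(r_j)\rangle=0 .$$

Choose the mirror and the coordinate $i$ given by (R), and use the Gaussian $Y$ of Appendix A. Conditional independence yields

$$0=\langle f(r_i)f(r_{\theta i})\rangle=\big\langle\,\langle f(r_i)\mid Y,X_0\rangle^2\,\big\rangle .$$

By Eq. (A2), for almost every $x_0$,

$$\int f(x_i)\,e^{y\cdot Bx}\,\Theta(x,x_0)\prod_j\nu(dx_j)=0$$

for almost every $y$. The integral converges absolutely for almost every $y$, hence for every $y$ by convexity, and it is continuous in $y$.

By uniqueness of Laplace transforms, the image of the signed measure $f(x_i)\Theta\prod\nu$ under $x\mapsto Bx$ vanishes. By (R), $x_i$ is a linear function of $Bx$. Thus $f=0$ almost everywhere, and everywhere by continuity. So $V'$ and $F$ are affine. $\square$

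*Proof of Theorem 2(c).* For a positive function $a$, put $e^{V(r)}=a(r)e^{-\bar Jr^2/2}$ and define $F$ by Eq. (5). Then

$$\pi(dr)\propto e^{-r^TLr/2}\prod_ia(r_i)\,dr .$$

Translating $a$ shifts $\mu$ and leaves $C$ unchanged, so we need only realize $(\gamma,S)$. The choice $a(r)=e^{-m_*r^2/2}$ gives $S=S_*$.

For larger $S$, take

$$a(r)=e^{-mr^2/2}+\varepsilon\,e^{-m(r-\Delta)^2/2},\qquad \varepsilon^N=\frac{s}{\Delta^2},\qquad m,s,\Delta>0 .$$

The corresponding $F$ is an affine function plus a logistic function. It is smooth, globally Lipschitz and admissible.

Expanding the product writes $\pi$ as a mixture of Gaussians indexed by the subsets $A$ of the neurons. Component $A$ has covariance $(L+m)^{-1}$, mean $\Delta m(L+m)^{-1}\mathbf 1_A$, and weight proportional to

$$\varepsilon^{|A|}\exp\left[-\tfrac12\Delta^2m\,\mathbf 1_A^TL(L+m)^{-1}\mathbf 1_A\right].$$

The empty set has weight $1$ and mean $0$. The full set has weight $s/\Delta^2$ and mean $\Delta\mathbf 1$. Since the network is connected, all other weights are exponentially small in $\Delta^2$. Hence, as $\Delta\to\infty$,

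$$C\to(L+m)^{-1}+s\,\mathbf 1\mathbf 1^T,$$

locally uniformly in $(m,s)$.

The continuous maps $\Psi_\Delta(m,s)=(\gamma-\rho,\rho)$ therefore converge locally uniformly to

$$\Psi(m,s)=\Big(\omega(m),\ \frac1{Nm}+s\Big),\qquad \omega(m)=\frac1N\sum_{\ell>0}\frac1{\ell+m}.$$

The sum runs over the positive eigenvalues of $L$, with multiplicity. Since $\omega$ decreases strictly to zero, $\Psi$ is a homeomorphism of $(0,\infty)^2$ onto an open set.

Take a target $(\gamma_0,S_0)$ with $S_*(\gamma_0)<S_0<1$. Put $\rho_0=\gamma_0(1+ZS_0)/N$ and $z_0=(\gamma_0-\rho_0,\rho_0)$. With $m_*$ defined from $\gamma_0$, we have

$$0<\gamma_0-\rho_0<\omega(m_*),\qquad \rho_0>\frac1{Nm_*}.$$

Thus $z_0=\Psi(m,s)$ for some $m>m_*$ and $s>0$.

Fix a small closed disc about $z_0$ inside the range of $\Psi$. For large $\Delta$, the map $z\mapsto z_0+z-\Psi_\Delta(\Psi^{-1}(z))$ sends the disc into itself. Brouwer's theorem gives a fixed point $z$, and there $\Psi_\Delta(\Psi^{-1}(z))=z_0$. $\square$

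## Appendix C: Proof of Theorem 4

**A. The limit $N\to\infty$.** The estimates in this step are uniform on bounded time intervals. Put $\sigma=\sqrt g$. Both $b$ and $\sigma$ have bounded first and second derivatives, and $p$ has moments of all orders.

Let $x_i$ solve Eq. (11) with noise $W_i$ and $x_i(0)=r_i(0)$. These processes are independent and stationary. Set

$$\delta_i=r_i-x_i,\qquad U=\sqrt N\,(R-\mu),\qquad \Xi=N^{-1/2}\sum_i(x_i-\mu).$$

The Burkholder–Davis–Gundy and Gronwall inequalities give $\delta_i=O(N^{-1/2})$ and $U=O(1)$ in every $L^q$, $q<\infty$. By assumption 3,

$$|H(u)-H(u_0)-H'(u_0)(u-u_0)|\le\text{const}\cdot|u-u_0|^2$$

for all $u$. Taylor expansion then yields

$$d\delta_i=b'(x_i)\delta_i\,dt+\sigma'(x_i)\delta_i\,dW_i+N^{-1/2}\left(kU\,dt+\sqrt c\,dW_0\right),$$

up to errors in the coefficients of $dt$ and $dW_i$ that are $O(1/N)$ in every $L^q$.

Let $\Phi_i>0$ solve the homogeneous equation with $\Phi_i(0)=1$. Both $\Phi_i$ and $1/\Phi_i$ have moments of all orders. Variation of constants and Gronwall's inequality give, up to $O(N^{-1/2})$ in $L^2$,

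$$U(t)=\Xi(t)+\int_0^t\Big[\frac1N\sum_i\frac{\Phi_i(t)}{\Phi_i(s)}\Big]\left(kU(s)\,ds+\sqrt c\,dW_0(s)\right).$$

The bracket is independent of $W_0$, so the last integral is a conditional Wiener integral. The bracket is an average of independent terms with mean $\mathcal R(t-s)$, where $\mathcal R(t)=\langle\Phi_1(t)\rangle$. It differs from this mean by $O(N^{-1/2})$ in $L^4$. By Hölder's inequality and the Itô isometry, we may replace it by its mean.

Solving the resulting Volterra equation gives

$$U=\Xi+k\mathcal R_k*\Xi+\sqrt c\,\mathcal R_k*dW_0+O(N^{-1/2}),\qquad \mathcal R_k=\sum_{j\ge1}k^{j-1}\mathcal R^{*j}.$$

The process $\Xi$ is independent of $W_0$, and its autocovariance is $\Gamma(t)=\operatorname{Cov}(x_1(0),x_1(t))$.

The one-dimensional diffusion (11) is reversible and ergodic. Let $-\mathcal A$ be its generator, $(\cdot,\cdot)$ the inner product of $L^2(p)$, and $f(x)=x-\mu$. Then $\Gamma(t)=(f,e^{-t\mathcal A}f)$ is nonnegative and tends to zero.

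All the kernels are nonnegative, so $\lim_N\operatorname{Var}U(t)$ increases with $t$. Also $1+ZS=\operatorname{Var}U/\operatorname{Var}r_1$ and $\operatorname{Var}r_1\to\gamma$. Hence $\Lambda$ exists in $[1,\infty]$, and

$$\gamma\Lambda=\iint\Gamma(|s-s'|)\,n(ds)\,n(ds')+c\int_0^\infty\mathcal R_k(t)^2\,dt . \tag{C1}$$

Here $n(ds)$ is a unit mass at $0$ plus $k\mathcal R_k(s)\,ds$ on $(0,\infty)$.

**B. Comparison.** The derivative of $e^{-t\mathcal A}f$ at $x$ is $\langle\Phi_1(t)\mid x_1(0)=x\rangle$. Integration by parts against $p$ gives

$$-2\Gamma'(t)=\langle g(x_1(0))\,\Phi_1(t)\rangle .$$

Since $\Phi_1>0$,

$$-\frac{2\Gamma'}{g_+}\le\mathcal R\le-\frac{2\Gamma'}{g_-},\qquad -2\Gamma'(0)=\bar g .$$

At fixed $\Gamma$, the right side of Eq. (C1) increases with $\mathcal R$. It therefore suffices to estimate it with $\mathcal R$ replaced by $-2\Gamma'/g_\circ$, where $g_\circ=g_+$ or $g_-$. We make this replacement from now on. Put $\kappa_\circ=k\int\mathcal R=2k\gamma/g_\circ<1$.

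**C. The first term.** For $k=0$ it equals $\gamma$. For $k>0$, let $n(t)=n([0,t])$. This function solves $n=1+k\mathcal R*n$, and it increases continuously from $1$ to $1/(1-\kappa_\circ)$. Integration by parts gives

$$\int_{[0,t]}\Gamma(t-s)\,n(ds)=\gamma n(t)+(\Gamma'*n)(t)=\frac{\gamma}{\kappa_\circ}\left[1-(1-\kappa_\circ)n(t)\right].$$

The first term of Eq. (C1) is therefore

$$\gamma+\frac{2\gamma}{\kappa_\circ}\int_1^{1/(1-\kappa_\circ)}\left[1-(1-\kappa_\circ)n\right]dn=\frac{\gamma}{1-\kappa_\circ}. \tag{C2}$$

Taking $g_\circ=g_+$ and dropping the second term proves the lower bound.

**D. The second term.** With $\psi=(2/g_\circ)^{1/2}\mathcal A^{1/2}f$, we have $\mathcal R(t)=(\psi,e^{-t\mathcal A}\psi)$. The Dyson series gives

$$\mathcal R_k(t)=(\psi,e^{-t\mathcal A_k}\psi),\qquad \mathcal A_k=\mathcal A-k\,\psi\otimes\psi .$$

The Cauchy–Schwarz inequality shows that $\mathcal A_k\succeq(1-\kappa_\circ)\mathcal A$. Since $\mathcal R_k$ is integrable, it follows that $\mathcal R_k(t)=\int e^{-\lambda t}\varrho(d\lambda)$ for a measure $\varrho$ on $(0,\infty)$. Its mass is $\mathcal R(0)=\bar g/g_\circ$.

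Using $\frac1{\lambda+\lambda'}\le\frac14\left(\frac1\lambda+\frac1{\lambda'}\right)$, we get

$$\int_0^\infty\mathcal R_k^2\,dt\le\frac{\bar g}{2g_\circ}\int_0^\infty\mathcal R_k\,dt=\frac{\bar g\,\gamma}{g_\circ^2\,(1-\kappa_\circ)} . \tag{C3}$$

Equations (C2) and (C3) with $g_\circ=g_-$ prove the upper bound.

For $\alpha=0$, step B is an equality. Equality in Eq. (C3) holds exactly when $\varrho$ is a point mass. This means that $\psi$ is an eigenvector of $\mathcal A_k$, or equivalently of $\mathcal A$. Since $f$ is orthogonal to the constants, this holds exactly when $f$ is an eigenfunction of $\mathcal A$. As $\mathcal Af=-F-H(u_0)$, that is the case exactly when $F$ is affine. $\square$

## References

[1] H. Hasegawa, arXiv:0706.3489 (2007).

[2] H. Hasegawa, Phys. Rev. E **75**, 051904 (2007).

[3] I. Ginzburg and H. Sompolinsky, Phys. Rev. E **50**, 3171 (1994).

[4] B. Lindner, B. Doiron and A. Longtin, Phys. Rev. E **72**, 061919 (2005).

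[5] D. Grytskyy, T. Tetzlaff, M. Diesmann and M. Helias, arXiv:1304.7945 (2013).

[6] D. Fasoli and O. Faugeras, arXiv:1307.2129 (2013).

[7] G. Hennequin and M. Lengyel, arXiv:1610.03110 (2016).

[8] S. Chipman and B. Doiron, arXiv:2601.15462 (2026).

[9] D. G. Clark, arXiv:2604.23489 (2026).

[10] J. Fröhlich, B. Simon and T. Spencer, Commun. Math. Phys. **50**, 79 (1976).

[11] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, Commun. Math. Phys. **62**, 1 (1978).

[12] M. Biskup, arXiv:math-ph/0610025 (2006).

[13] Z. Qiu, arXiv:2611.31872 (2026), Proposition 6.1.

[14] A. D. Sokal, Ann. Inst. H. Poincaré A **37**, 317 (1982).

[15] M. Aizenman and H. Duminil-Copin, Ann. Math. **194**, 163 (2021).

[16] H. J. Kappen and F. B. Rodríguez, Neural Comput. **10**, 1137 (1998).

[17] Y. Roudi, J. Tyrcha and J. Hertz, Phys. Rev. E **79**, 051915 (2009).

[18] D. A. Dawson, J. Stat. Phys. **31**, 29 (1983).

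[19] H. Gebelein, Z. Angew. Math. Mech. **21**, 364 (1941).

[20] R. S. Ellis and C. M. Newman, Z. Wahrsch. Verw. Gebiete **44**, 117 (1978).

[21] D. Conlon and J. Lee, Adv. Math. **315**, 130 (2017).
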